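\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\qedp}{\hspace*{\fill}~{\tiny$\blacksquare$}\par\medskip}

\title{Parameter Identifiability by Switching Control:\\
An Elementary Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a linear plant that depends on a parameter in an
$M$-dimensional manifold. Suppose that the plant is always observable,
and that distinct parameters give distinct transfer functions and no
common uncontrollable eigenvalue. For analytic dependence, Battistelli
and Tesi showed that almost every switching controller with at least
$2M+1$ modes of a prescribed order makes the parameter identifiable from
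nonzero, noise-free closed-loop data. We give a short, self-contained
proof that uses no stratification theory and needs only $C^1$
dependence. The good controllers form a residual, hence dense, set of
full measure. The original statement also asserts that this set is open;
we show by example that this is false.
\end{abstract}

\section{Introduction}

A plant operating under a fixed feedback law may produce the same data
for two different values of its parameters. This is an obstacle to fault
isolation and to adaptive control. One remedy is to switch among several
linear time-invariant (LTI) controllers, called modes, and it is natural
to ask how many are needed.

For a finite uncertainty set, one generic mode is enough under mild
conditions \cite{Ba13,BaBaTe14}. Battistelli and Tesi
\cite[Theorem~1]{BT} extended this to an analytic family of dimension
$M$, for which $2M+1$ generic modes suffice under assumptions A1--A3
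below. Their proof combines two outside results. The first, from
\cite{Ba13}, says that any given pair of plants can be told apart by
some controller. The second is Sontag's theorem on $2r+1$ experiments
\cite{So96,So02}. Its proof uses the stratification of semianalytic
sets, a bound on dimension in terms of fibers, and the stratification of
analytic images. The later versions of that theorem known to us
\cite{Amir,Alberti,So26} also rest on the dimension theory of
semianalytic or subanalytic sets.

This paper proves the theorem without invoking either result. There are
two short steps.

First, the closed-loop characteristic polynomial is affine along every
rank-one change of the controller. This forces a factor shared by two
plants with different transfer functions to be independent of the
controller, and one explicit gain then rules such a factor out. The
argument treats all controller orders and all numbers of inputs and
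outputs at once.

Second, the equation that expresses the failure of a mode is polynomial
in that mode. Differentiating it a suitable number of times makes it
regular. Different modes have disjoint variables, so the resulting
equations are automatically independent. The implicit function theorem
then does the dimension count, and no singular set has to be analyzed.
As a by-product, analyticity in the parameter can be relaxed to $C^1$.

One point of the original statement must be corrected. In \cite{BT},
\emph{generic} is defined as open and dense, whereas in \cite{So02}, from
which the conclusion is drawn, it means residual. We prove that the set
of good controllers is residual, dense and of full measure in every case
covered by \cite{BT}. Openness cannot be proved: under the hypotheses of
\cite{BT}, the set need not be open, and need not even contain an open
dense set.

The devices we use have precedents. Projecting an incidence set of small
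dimension is Sontag's strategy. Covering a zero set by regular zeros of
derivatives is a classical device, which we take from Mityagin's note on
a single analytic function \cite{Mit}. The degree argument in the first
step adapts the textbook proof that the determinant is irreducible. That
output feedback can remove a controllable and observable eigenvalue
belongs to the theory of fixed modes \cite{WD,AC}; we include a proof.
We quote the result of \cite{Ba13} from \cite{BT} and have not compared
our first step with its original proof. Failure of openness for abstract
analytic responses is exhibited in \cite{So26}.

Section II sets up the problem, Section III states the results, and
Section IV contains the counterexamples. Proofs are collected in the
Appendix.

\emph{Notation.} We write $X^\top$ for the transpose and $X^*$ for the
conjugate transpose. A prime never denotes a derivative. Manifolds are
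second countable and have no boundary. A subset of $\R^n$ is \emph{null}
if its Lebesgue measure is zero, \emph{of full measure} if its
complement is null, and \emph{residual} if it contains a countable
intersection of open dense sets.

\section{Framework and objectives}

The plant is
\begin{equation}\label{eq:plant}
\dot x=A(\theta)x+B(\theta)u,\qquad y=C(\theta)x,
\end{equation}
with $x\in\R^{n_x}$, $u\in\R^{n_u}$, $y\in\R^{n_y}$ and unknown
$\theta\in\Theta\subseteq\R^{n_\theta}$. Its transfer function is
$P(s,\theta)$. The controller has order $n_\xi\ge0$ and is given by
\begin{equation}\label{eq:controller}
\dot\xi=F_\sigma\xi-G_\sigma y,\qquad u=H_\sigma\xi-K_\sigma y.
\end{equation}
The signal $\sigma$ takes values in $\{1,\dots,N\}$ and switches finitely
often on bounded intervals. The measured data are $z=(u,y)$.

As is customary, we view a mode as a static gain for an augmented plant.
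Put
\[
L=\begin{bmatrix}K&-H\\ G&-F\end{bmatrix}\in\R^m,
\qquad m=(n_u+n_\xi)(n_y+n_\xi),
\]
where a matrix is identified with the list of its entries, and
\[
\hat A=\diag(A,0),\quad \hat B=\diag(B,I),\quad \hat C=\diag(C,I),
\]
where the added blocks are $n_\xi\times n_\xi$. The closed-loop state
matrix is $\hat A-\hat BL\hat C$, with characteristic polynomial
\begin{equation}\label{eq:phi}
\varphi(s,\theta,L)=
\det\bigl(sI-\hat A(\theta)+\hat B(\theta)L\hat C(\theta)\bigr).
\end{equation}
A switching controller is thus a point $(L_1,\dots,L_N)$ of $\R^{Nm}$.

\begin{definition}
Following \cite{BT}, $\mathcal D_N\subseteq\R^{Nm}$ consists of the
switching controllers with this property: whenever
$\theta,\theta'\in\Theta$ are distinct, $\varphi(\cdot,\theta,L_i)$ and
$\varphi(\cdot,\theta',L_i)$ are coprime for at least one $i$.
\end{definition}

Our objective is to show that $\mathcal D_N$ is large.

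\section{Main results}

The assumptions are those of \cite{BT}, where A2 and A3 are called
conditions (a) and (b).

\begin{itemize}
\item[\bf A1.] Every plant (\ref{eq:plant}) with $\theta\in\Theta$ is
observable.
\item[\bf A2.] $P(\cdot,\theta)\ne P(\cdot,\theta')$ for distinct
$\theta,\theta'\in\Theta$.
\item[\bf A3.] For distinct $\theta,\theta'\in\Theta$, the two plants
have no uncontrollable eigenvalue in common.
\end{itemize}

We first recall why $\mathcal D_N$ matters. The following is
\cite[Lemma~1]{BT}; it serves only to interpret the theorem.

\begin{proposition}\label{prop:disc}
Assume A1, let $(L_1,\dots,L_N)\in\mathcal D_N$, and let every mode be
active for a positive time in the observation interval. If two distinct
parameters in $\Theta$ produce the same $z$ almost everywhere on that
interval, then both closed loops have zero initial state.
\end{proposition}

Let $R(\theta,\theta',L)$ be the resultant, with respect to $s$, of the
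monic polynomials $\varphi(s,\theta,L)$ and $\varphi(s,\theta',L)$. It
vanishes exactly when they have a common complex root. It is a
polynomial in the entries of $L$ and of the matrices of the two plants.
The first lemma deals with one pair of plants.

\begin{lemma}\label{lem:pair}
Assume A1--A3. For any order $n_\xi\ge0$ and any distinct
$\theta,\theta'\in\Theta$, the polynomial $R(\theta,\theta',\cdot)$ is
not identically zero.
\end{lemma}

The second lemma passes from one pair to all pairs.

\begin{lemma}\label{lem:count}
Let $\mathcal X$ be a $C^1$ manifold of dimension $d$. Let $f(\eta,L)$
be a polynomial in $L\in\R^m$ whose coefficients are $C^1$ functions of
$\eta\in\mathcal X$, with $f(\eta,\cdot)\not\equiv0$ for every $\eta$.
Let $\mathcal B\subseteq\R^{Nm}$ be the set of $(L_1,\dots,L_N)$ such
that
\begin{equation}\label{eq:bad}
f(\eta,L_1)=\dots=f(\eta,L_N)=0
\end{equation}
for some $\eta\in\mathcal X$. If $N>d$, then the complement of
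$\mathcal B$ is residual and of full measure.
\end{lemma}

Pairs of parameters range over a manifold of dimension $2M$, so the two
lemmas give the main theorem.

\begin{theorem}\label{thm:main}
Let $\Theta$ lie in a $C^1$ manifold $\mathcal M$ of dimension $M$ on
which $A$, $B$, $C$ are $C^1$, and assume A1--A3. Then, for every order
$n_\xi\ge0$ and every $N\ge2M+1$, the set $\mathcal D_N$ is residual,
dense and of full measure in $\R^{Nm}$.
\end{theorem}

The hypotheses are weaker than those of \cite[Theorem~1]{BT}.
Analyticity and boundedness of $\Theta$ are not needed, and A1--A3 are
imposed on $\Theta$ only, rather than on all of $\mathcal M$. There is
no conflict with the smooth counterexamples of \cite{So02}, because $R$
remains polynomial in the controller.

\subsection{What remains of openness}

Section IV shows that $\mathcal D_N$ need not be open. A weaker property
can be recovered with an extra compactness assumption. This supplement
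is the only place where we use subanalytic sets, and
Theorem~\ref{thm:main} does not depend on it.

\begin{proposition}\label{prop:open}
Under the hypotheses of Theorem~\ref{thm:main}, suppose also that
$\mathcal M$, $A$, $B$, $C$ are analytic and that $\Theta$ lies in a
compact subset of $\mathcal M$. Then, for $N\ge 2M+1$, the set
$\mathcal D_N$ contains an open dense set.
\end{proposition}

\section{Examples}

Both examples have $M=1$, a bounded set $\Theta$ and analytic matrices,
and they satisfy A1--A3 on all of $\mathcal M$. For $N\ge3$ they
therefore meet every hypothesis of \cite[Theorem~1]{BT}.

\subsection{The set $\mathcal D_N$ need not be open}

Take $\mathcal M=(0,\infty)$, $\Theta=[1,2]$ and
\[
\dot x=\theta^2x+\theta u,\qquad y=x.
\]
These plants are minimal and have distinct transfer functions. Under
$u=-Ky$ the closed-loop pole is $\theta^2-\theta K$. Two distinct
parameters give the same pole exactly when $K=\theta+\theta'$. Hence,
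for $n_\xi=0$,
\[
\R^N\setminus\mathcal D_N=\{(K,\dots,K):\ 2<K<4\},
\]
which is not closed.

Openness also fails at each order $n_\xi\ge1$. Fix $F,G,H$ with
$H(sI-F)^{-1}G=(-s)^{-n_\xi}$, and set $k(s)=K+(-s)^{-n_\xi}$. Then
\[
\varphi=s^{n_\xi}\bigl(s-\theta^2+\theta k(s)\bigr),
\]
and this polynomial is nonzero at $s=0$. Distinct $\theta,\theta'$ share
the root $s$ exactly when $s=-\theta\theta'$ and $k(s)=\theta+\theta'$.
So they share a root exactly when
\[
K=\theta+\theta'-(\theta\theta')^{-n_\xi}.
\]
For distinct $\theta,\theta'\in[1,2]$, the right side exceeds $1$ and
comes arbitrarily close to $1$. Thus $N$ copies of the mode with $K=1$
form a point of $\mathcal D_N$ that is not interior.

\subsection{It need not contain an open dense set}

As in the examples of \cite{So26}, the cause is oscillation. Take
$\Theta=\mathcal M=(-1,1)$, $n_\xi=0$, any $N\ge3$, and $n=2N+1$. Choose
rationally independent reals $\omega_1,\dots,\omega_N$ and put
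\[
r_i(\theta)=\sin\frac{\omega_i}{1-\theta},\qquad
a(s,\theta)=s^n+\theta\prod_{i=1}^N\bigl(s-r_i(\theta)\bigr).
\]
Let the plant be the companion realization of $1/a(s,\theta)$, which is
minimal. The coefficient of $s^N$ in $a$ is $\theta$, so A2 holds. The
closed-loop polynomial is $a(s,\theta)+K$.

For $\theta\in(0,1)$, choose $K_i=-r_i(\theta)^n$. For every $i$, the
number $r_i(\theta)$ is a root of both $a(s,0)+K_i$ and
$a(s,\theta)+K_i$. Hence $(K_1,\dots,K_N)\notin\mathcal D_N$. By
Kronecker's theorem, the points $(\omega_1\tau,\dots,\omega_N\tau)$ with
$\tau>1$ are dense modulo $2\pi$. Since $n$ is odd, the gain vectors just
constructed are dense in $[-1,1]^N$. Therefore $\mathcal D_N$ has no
interior point in $(-1,1)^N$. In particular, the compactness assumption
in Proposition~\ref{prop:open} cannot be replaced by boundedness of
$\Theta$.

\section{Conclusions}

For a $C^1$ family of dimension $M$ satisfying A1--A3, the sufficiency
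of $2M+1$ modes follows from a degree count, a rank test and the
implicit function theorem. The good controllers form a residual set of
full measure. This set need not be open, although it contains an open
dense set when the family is analytic and $\Theta$ is relatively compact
in $\mathcal M$.

\section*{Appendix}

\emph{Proof of Lemma~\ref{lem:pair}:}
The augmented plant has transfer function $\hat P=\diag(P,I/s)$. Its
added states are directly actuated and measured, so it inherits A1--A3.
Write $\varphi,\varphi'\in\R[s,L]$ for the polynomials (\ref{eq:phi}) at
$\theta,\theta'$, and suppose that their resultant is identically zero.
They then have a common factor over the field $\R(L)$. By Gauss's lemma,
\[
\varphi=gh,\qquad \varphi'=gh'
\]
with $g,h,h'\in\R[s,L]$ and $\deg_s g\ge1$.

\emph{The factor $g$ does not depend on $L$.}
For real vectors $p,q$, let $\partial$ denote differentiation in $L$
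along $pq^\top$. A determinant is affine along rank-one directions. So,
after the substitution $L\mapsto L+tpq^\top$, both $\varphi$ and
$\varphi'$ have degree at most one in $t$. At $L=0$,
\begin{equation}\label{eq:rankone}
\varphi(s,\theta,tpq^\top)=
\varphi(s,\theta,0)\bigl(1+t\,q^\top\hat P(s,\theta)\,p\bigr),
\end{equation}
and likewise for $\theta'$. Degrees in $t$ add under multiplication.
Hence, if $\partial g\ne0$, then $\partial h=\partial h'=0$, and
\[
\partial\varphi/\varphi=\partial g/g=\partial\varphi'/\varphi'.
\]
Setting $L=0$ and using (\ref{eq:rankone}) gives
\[
q^\top\bigl(\hat P(s,\theta)-\hat P(s,\theta')\bigr)p\equiv0.
\]
By A2, this identity fails for a dense set of pairs $(p,q)$. For those
pairs $\partial g=0$. As $\partial g$ is bilinear in $(p,q)$, it vanishes
for all pairs, and so $g\in\R[s]$.

\emph{No such factor exists.}
Let $\lambda\in\mathbb C$ be a root of $g$. Then $\varphi$ and
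$\varphi'$ vanish at $s=\lambda$ for every $L$, real or complex. By A3,
$\lambda$ is not an uncontrollable eigenvalue of both plants; say it is
not one for $\theta$. Put $Q=\lambda I-\hat A(\theta)$. Let the columns
of $U$ and of $V$ be bases of $\ker Q^*$ and $\ker Q$, two spaces of the
same dimension. By the Hautus rank test, $X=U^*\hat B$ has full row
rank and, by A1, $Y=\hat CV$ has full column rank. Take
\[
L=X^*Y^*,
\]
and suppose $(Q+\hat BL\hat C)w=0$. Multiplying by $U^*$ gives
$XX^*Y^*\hat Cw=0$, so $Y^*\hat Cw=0$. It follows that $Qw=0$, so $w=Vc$
for some $c$. Then $Y^*Yc=0$, and $w=0$. Thus
$\varphi(\lambda,\theta,L)\ne0$, a contradiction.
\qedp

\emph{Proof of Lemma~\ref{lem:count}:}
For a multi-index $\alpha$, let $f_\alpha=\partial_L^\alpha f$. This is a
$C^1$ function of $(\eta,L)$. Suppose that (\ref{eq:bad}) holds. Since
$f(\eta,\cdot)$ is a nonzero polynomial, one of its partial derivatives
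is nonzero at $L_i$. Take one of least order, necessarily positive, and
omit one differentiation. This yields multi-indices $\alpha_i$ with
\begin{equation}\label{eq:regular}
f_{\alpha_i}(\eta,L_i)=0,\quad
\nabla_Lf_{\alpha_i}(\eta,L_i)\ne0,\quad 1\le i\le N.
\end{equation}
Now fix $\alpha_1,\dots,\alpha_N$, and let
$Z\subseteq\mathcal X\times\R^{Nm}$ be the set defined by
(\ref{eq:regular}). Its $N$ equations have independent differentials on
$Z$, because $L_i$ occurs only in the $i$th equation, and with nonzero
gradient. By the implicit function theorem, $Z$ is empty or a $C^1$
manifold of dimension
\[
e=d+Nm-N<Nm.
\]
Its projection to $\R^{Nm}$ is therefore null. (Indeed, the projection
is a countable union of Lipschitz images of $e$-cubes. Cutting a cube
into $j^e$ equal cubes bounds the measure of its image by
$O(j^{e-Nm})$.) Countably many such projections cover $\mathcal B$, so
$\mathcal B$ is null.

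Finally, (\ref{eq:bad}) defines a closed subset of
$\mathcal X\times\R^{Nm}$, which is a countable union of compact sets.
Its projection $\mathcal B$ is thus a countable union of compact null
sets, and each of these has open dense complement.
\qedp

\emph{Proof of Theorem~\ref{thm:main}:}
The coefficients of $R(\theta,\theta',\cdot)$ are $C^1$ on
$\mathcal M\times\mathcal M$. The set $\mathcal X$ where they do not all
vanish is open, hence a manifold of dimension $2M<N$. By
Lemma~\ref{lem:pair}, it contains every pair of distinct points of
$\Theta$. Apply Lemma~\ref{lem:count} with $\eta=(\theta,\theta')$ and
$f=R$. Then $\mathcal D_N\supseteq\R^{Nm}\setminus\mathcal B$, so
$\mathcal D_N$ is residual and of full measure, and hence dense.
\qedp

\emph{Proof of Proposition~\ref{prop:disc}:}
Choose a mode $i$ for which the two characteristic polynomials
$\varphi,\varphi'$ are coprime, and an open interval on which it is
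active. By the Cayley--Hamilton theorem, a signal that both loops can
generate there is annihilated by $\varphi(d/dt)$ and by
$\varphi'(d/dt)$. By B\'ezout's identity it is zero. So $u=y=0$ on this
interval, and A1 gives $x=0$ in both loops. In either loop we now have
$\dot\xi=F_i\xi$ and $H_i\xi=0$. Thus $(0,\xi)$ is a state trajectory of
both loops, and it too is zero. State transition matrices are
invertible, so both initial states are zero.
\qedp

\emph{Proof of Proposition~\ref{prop:open}:}
A set is subanalytic if it is locally the projection of a relatively
compact semianalytic set. We use the fact that a subanalytic subset of
$\R^n$ is a locally finite union of embedded analytic submanifolds
\cite{Hardt,BM}.

Let $\mathcal K\subseteq\mathcal M$ be a finite union of closed
coordinate balls that contains $\Theta$, and let $\mathcal X$ and
$\mathcal B$ be as in the proof of Theorem~\ref{thm:main}. The conditions
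$(\theta,\theta')\in\mathcal X\cap\mathcal K^2$ and
$R(\theta,\theta',L_i)=0$ for all $i$ define a semianalytic subset of
$\mathcal M^2\times\R^{Nm}$. Since $\mathcal K$ is compact, its
projection $\mathcal B_0\subseteq\R^{Nm}$ is subanalytic. Moreover,
\[
\R^{Nm}\setminus\mathcal D_N\subseteq\mathcal B_0\subseteq\mathcal B .
\]
As $\mathcal B$ is null, the submanifolds that make up $\mathcal B_0$
have positive codimension and are nowhere dense. Their locally finite
union is nowhere dense as well. The complement of its closure is the
required open dense set.
\qedp

\end{document}
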